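# Concept Interpolation in Conceptual Spaces with Disjoint Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept interpolation extends the description logic EL with an in-between constructor and with natural concept names, which denote non-empty convex regions. To combine interpolation with conjunction, Ibáñez-García, Gutiérrez-Basulto and Schockaert introduced non-interference assertions. These are meant to say that concepts depend on disjoint domains, such as size and colour, but their formal semantics only asks for certain selection maps. We ask what the logic becomes when the assertions have their intended meaning: the regions depend on orthogonal subspaces of ℝ^m, where m is finite but not fixed. We show that an ontology can then prescribe the shape of a concept. Among bounded regions, and up to affine coordinates, dummy dimensions and degenerate models, it can prescribe exactly the convex hulls of hyperarithmetical sequences. Concept subsumption is Π¹₁-complete, and hardness needs only one non-interference assertion and no roles. Subsumption is not recursively enumerable over polyhedral or semialgebraic regions either. If several assertions are allowed, it is undecidable without roles and without the in-between constructor, even for two bounded domains.

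## 1 Introduction

Ontologies describe concepts by rules, whereas embeddings describe them by their position in a vector space. The theory of conceptual spaces (Gärdenfors 2000) connects these views through two ideas. The first is that natural concepts are convex regions. The second is that the space is a product of *domains*, such as size and colour, and that many concepts depend on only some of them.

Ibáñez-García, Gutiérrez-Basulto and Schockaert (2020) used the first idea to give a geometric semantics to interpolation in EL. In their logic, A ⋈ B denotes the convex hull of A and B. The second idea motivates their *non-interference assertions*, such as Small ⋖ (Red, Blue). They explain this assertion by viewing domains as subspaces: the domains that matter for Small are disjoint from those that matter for Red and Blue. However, subspaces do not appear in their formal semantics. It only requires a map that splits each point between Red and Blue into a red and a blue point, where the red point is small whenever the original one is.

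To see that this makes a difference, consider the following knowledge about berries, in which all names are natural:

> Small ⊓ Red ⊑ Edible, Large ⊓ Blue ⊑ Edible,
> Small ⊓ Blue ⊑ Toxic, Large ⊓ Red ⊑ Toxic. (1)

If size and colour are separate domains, two sizes and two colours form a parallelogram. Its diagonals meet, so some point is both edible and toxic. This is the familiar exclusive-or obstruction. The selection maps do not detect it, since they allow the four kinds of berries to be the vertices of a tetrahedron.

This raises the question studied here: *what is the logic of non-interference when it really means disjoint domains?* One might hope that a few additional inference rules would capture it. We show that no effective set of rules does. Throughout, natural names denote non-empty convex sets and the dimension is finite but not fixed. Our results for this *domain semantics* are as follows.

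1. We characterize the bounded shapes that a TBox can force on a concept in all non-degenerate models, up to affine coordinates and dummy dimensions. They are the convex hulls of hyperarithmetical sequences of points (Theorem 1). For instance, an open disc can be forced and a closed disc cannot.
2. Concept subsumption is Π¹₁-complete. Hardness holds with a single non-interference assertion and without roles (Theorem 2).
3. Subsumption is still not recursively enumerable if all regions must be polyhedra, or if all must be semialgebraic (Theorem 3).
4. Subsumption is undecidable for Horn rules like those in (1) together with non-interference assertions. This holds even for two bounded domains (Theorem 4).

The first three results rest on a rigidity phenomenon. One non-interference assertion and a few inclusions force convex regions to be affine subspaces, so that linear algebra becomes available inside the ontology. Full proofs are given in the appendix.

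## 2 Background

We recall the logic EL^⋈_reg of Ibáñez-García et al. (2020).

**Syntax.** Some concept names are designated as *natural*. Concepts C and natural concepts N are formed as follows, where A is a concept name, A′ a natural name and r a role name:

> C ::= ⊤ | A | C ⊓ C | ∃r.C | N,  N ::= A′ | N ⊓ N | N ⋈ N.

A *TBox* is a finite set of inclusions C ⊑ C′ and *non-interference assertions* N ⋖ (A, B), where A and B are natural names. We write C ≡ C′ for two opposite inclusions.

**Semantics.** An *interpretation* chooses a finite dimension m, a region reg(A) ⊆ ℝ^m for each concept name, and a binary relation on ℝ^m for each role name. Natural names denote non-empty convex sets. We put reg(⊤) = ℝ^m, interpret ⊓ and ∃ as usual, and let

> reg(N ⋈ N′) = conv(reg(N) ∪ reg(N′)).

The *geometric semantics* adds a map κ_(A,B) for each pair of natural names. It sends each p ∈ reg(A ⋈ B) to a pair (p₁, p₂) ∈ reg(A) × reg(B) with p on the segment [p₁, p₂], and κ_(B,A)(p) = (p₂, p₁). The assertion N ⋖ (A, B) holds if p ∈ reg(N) always implies p₁ ∈ reg(N). Such maps can only exist if the natural names are all non-empty or all empty. Our non-emptiness convention discards the latter case.

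**Definability classes.** We use the lightface classes (Moschovakis 2009). A set is Σ¹₁ if it is defined by an existential quantifier over functions ℕ → ℕ followed by an arithmetical condition. It is Π¹₁ if its complement is Σ¹₁, and *hyperarithmetical* if it is both. A sequence of points is hyperarithmetical if the rational cuts of all its coordinates, taken together, form a hyperarithmetical set. A *cone* is always convex and contains 0.

## 3 Domain Semantics

### 3.1 Interpretations

A set R ⊆ ℝ^m is *invariant* under a linear subspace L if R + L = R. There is a largest such subspace, and we write dom(R) for its orthogonal complement. Membership in R thus depends only on the projection onto dom(R).

**Definition 1.** An interpretation is a *domain model* of a TBox 𝒯 if it satisfies all inclusions of 𝒯 and, for each assertion N ⋖ (A, B) in 𝒯, the space dom(reg(N)) is orthogonal to both dom(reg(A)) and dom(reg(B)). We write 𝒯 ⊨ C ⊑ C′ if all domain models of 𝒯 satisfy C ⊑ C′.

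Let V₂ = dom(reg(A)) + dom(reg(B)), and let V₁ be its orthogonal complement. Identifying ℝ^m with V₁ × V₂, the assertion says that there are sets N°, A° and B° with

> reg(N) = N° × V₂,  reg(A) = V₁ × A°,  reg(B) = V₁ × B°. (2)

The splitting depends only on the pair (A, B). In the models constructed for our lower bounds, V₁ and V₂ are spanned by coordinate axes. These bounds therefore also hold if domains have to be blocks of coordinates.

### 3.2 Interpolation in Domain Models

All inferences supported by the geometric semantics remain sound.

**Proposition 1.** *Every domain model of 𝒯 can be equipped with maps κ that make it a geometric model of 𝒯.*

The domain semantics supports strictly more inferences.

**Example 1.** Let 𝒯 consist of (1), the assertions Small ⋖ (Red, Blue) and Large ⋖ (Red, Blue), and the following substitute for a disjointness axiom:

> Edible ⊓ Toxic ⊑ Small ⊓ Large ⊓ Blue.

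In a domain model, the centre of the parallelogram is edible and toxic, so its size is both small and large. Combining this size with any red colour gives a point that is edible and toxic, and hence blue. Thus 𝒯 ⊨ Red ⊑ Blue.

Now take a tetrahedron whose vertices are the four kinds of berries, and interpret the six names as the corresponding edges. For p on the edge Small or on the edge Large, let κ_(Red,Blue)(p) be the endpoints of that edge. Choose the remaining values of the maps in any admissible way. This is a geometric model of 𝒯 in which Red and Blue are disjoint.

### 3.3 Link with Linear Algebra

From now on, all names that we introduce are natural. Fix names X, Y, Y′ and D, and abbreviate X ⊓ Y by O. We use two groups of inclusions:

> diag(D, X): D ⊓ X ≡ D ⊓ Y ≡ X ⊓ Y, ⊤ ⊑ D ⋈ X, ⊤ ⊑ D ⋈ Y;
>
> graph(G): G ⊓ X ≡ O, ⊤ ⊑ G ⋈ X.

Let 𝒯₀ consist of X ⋖ (Y, Y′) and diag(D, X). The next lemma says that X, Y and D must be two coordinate axes and their diagonal.

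**Lemma 1.** *In every domain model of 𝒯₀ there are a vector space U and affine surjections πᵢ : Vᵢ → U such that, for π = π₁ × π₂,*

> reg(X) = π⁻¹({0} × U), reg(Y) = π⁻¹(U × {0}), reg(D) = π⁻¹{(u, u) : u ∈ U}.

*If graph(G) also holds, then reg(G) is the preimage under π of the graph of a linear map U → U.*

We say that a concept *represents* Z ⊆ U if its region is π⁻¹(Z × {0}). For concepts that represent cones, ⊓ and ⋈ correspond to intersection and sum.

Let sub(S) consist of graph(G) and S ≡ G ⊓ Y, with G fresh. These axioms say that S represents the kernel of a linear map U → U. They therefore force S to represent a linear subspace, and they allow every linear subspace.

### 3.4 Countable Descriptions

For upper bounds, we need to describe models by countable objects. Fix 𝒯 and a query inclusion, and let 𝒩 be the set of their natural subconcepts.

For a subfield 𝔽 of ℝ, define domain models over 𝔽 by using 𝔽^m and scalars from 𝔽. An *𝔽-polytope* is a polytope in ℝ^m with vertices in 𝔽^m, and an *𝔽-cell* is the relative interior of one. A *code* is a domain model of 𝒯 over a countable subfield 𝔽, with regions written reg_𝔽, that has the following property.

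> (†) If P is an 𝔽-polytope and P ∩ 𝔽^m is covered by the regions of N₁, …, N_s ∈ 𝒩, then P is covered by finitely many 𝔽-cells, each of which has all its points from 𝔽^m in a single reg_𝔽(Nᵢ).

**Lemma 2.**

*(a) If some domain model of 𝒯 violates the query, then so does some code.*

*(b) Every code extends to a domain model of 𝒯 with reg(N) = conv(reg_𝔽(N)) for all N ∈ 𝒩. This model violates the query iff the code does.*

*(c) Being a code that violates the query is an arithmetical property of an enumeration of 𝔽 and of the regions, uniformly in 𝒯 and the query.*

## 4 Expressive Power of Domain Models

### 4.1 Rule Systems

We first introduce a more convenient language that TBoxes can simulate. It has finitely many predicates S, each with an arity. *Formulas* are built with ∧ and ∃ from atoms

> Mz ∈ S,  Mz = 0,  ℓ(z) ≥ 0,

where z is a tuple of variables, M a rational matrix and ℓ a rational linear form. A *rule system* Σ is a finite set of rules of the form z ∈ S ⇒ φ(z) or h ≥ 0 ⇒ φ(h).

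Let V be a finite-dimensional real vector space and H ⊆ V a cone. Over (V, H), each variable ranges over V, and "≥ 0" means membership in H. A *solution* assigns a cone in V^k to each k-ary predicate so that all rules hold. A *real solution* is a solution over (ℝ, [0, ∞)).

**Lemma 3.** *Given Σ and finitely many formulas φ, one can compute a number w, natural concepts [φ], and a role-free TBox 𝒯_Σ that extends 𝒯₀ by inclusions only, with the following properties.*

*(a) In every domain model of 𝒯_Σ, some subspace of U can be identified with a power V^{2w}. There are a cone H ⊆ V and a solution of Σ over (V, H) such that each [φ] represents the set defined by φ. Here V^k is identified with V^k × {0} ⊆ V^{2w}.*

*(b) Every real solution arises in this way from a domain model in which U = ℝ^{2w} and π is the identity.*

The TBox does not determine V or H. The next lemma shows that this does little harm.

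**Lemma 4.** *If H is not a subspace, there is a linear map β : V → ℝ with β(H) = [0, ∞). Applying any such β coordinatewise turns a solution over (V, H) into a real solution.*

### 4.2 Counter Machines

We consider nondeterministic machines 𝓜 with finitely many states, an initial state q₀, and k ≥ 1 counters that start at 0. A transition δ from q to q′ does one of four things: it increments a counter, decrements a positive counter, checks that a counter is zero, or outputs a vector d ∈ {0,1}^n.

A run is *productive* if it has infinitely many outputs d₁, d₂, …. Its *value* is then Σ_j 2^{−j}d_j. Let Val(𝓜) be the set of values of productive runs from the initial configuration.

Every Σ¹₁ subset of [0,1]^n has the form Val(𝓜). Indeed, by Kleene's normal form, its digit sequences are those for which some α ∈ ℕ^ℕ satisfies a recursive condition R(d₁…d_j, α₁…α_j) for all j. In round j, the machine guesses d_j and guesses α_j by an increment loop. It then evaluates R (Minsky 1967) and either outputs d_j or blocks. Letting R describe a recursive tree shows that the question whether Val(𝓜) ≠ ∅ is Σ¹₁-hard.

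We encode 𝓜 by a rule system Σ_𝓜 with predicates Par and Out, a predicate S_q for each state, and a predicate S_δ for each transition. The last two kinds hold tuples z = (h, x, y, t, a), where x and y have length k and a has length n. The components have the following roles.

- The variable h is a homogenizing coordinate.
- A counter value c is stored as (xᵢ, yᵢ) = (c, c²). This prevents it from being a mixture of other values.
- The clock t bounds the time until the next output.
- The tuple a is the value of the remaining run.

Put σ^±(h, x, y) = (h, x ± h, y ± 2x + h). The rules are as follows.

> (R0) (h, x, y) ∈ Par ⇒ h ≥ 0 ∧ −y ≤ x ≤ y ∧ σ⁺(h, x, y) ∈ Par ∧ σ⁻(h, x, y) ∈ Par
>
> (R1) z ∈ S_q ⇒ ∃(z_δ). z = Σ_δ z_δ ∧ ⋀_δ z_δ ∈ S_δ, where δ ranges over the transitions leaving q
>
> (R2) z ∈ S_δ ⇒ t ≥ 0 ∧ ⋀_j 0 ≤ a_j ≤ h ∧ ⋀_i (xᵢ ≥ 0 ∧ (h, xᵢ, yᵢ) ∈ Par) ∧ step_δ(z)
>
> (R3) (h, a) ∈ Out ⇒ ∃t. (h, 0, 0, t, a) ∈ S_{q₀}

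If δ outputs d, then step_δ(z) is ∃t′. (h, x, y, t′, 2a − hd) ∈ S_{q′}. Otherwise step_δ(z) says that z′ ∈ S_{q′}, where z′ is z with t replaced by t − h. For an increment or decrement of counter i, we also apply σ⁺ or σ⁻ to (h, xᵢ, yᵢ) when forming z′. For a zero check, we add the conjunct xᵢ = 0.

**Lemma 5.**

*(a) In every real solution of Σ_𝓜, (1, a) ∈ Out implies a ∈ conv(Val(𝓜)).*

*(b) There is a real solution in which Out is the cone generated by {1} × Val(𝓜), and Par is the cone generated by the points (1, c, c²) with c ∈ ℤ.*

### 4.3 Definable Regions

No TBox determines its regions completely. We can always interpret every name as the whole space, move a model around, or add dummy dimensions. The following definition allows for this. Let n ≥ 1, let e₁, …, e_n be the standard basis, and put e₀ = 0.

**Definition 2.** A non-empty set K ⊆ [0,1]^n is *definable* if there is a TBox with natural names A, P₀, …, P_n such that:

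1. some domain model violates P₁ ⊑ P₀;
2. for every such model there are d ≥ 0 and an injective affine map ι : ℝ^n × ℝ^d → ℝ^m with reg(A) = ι(K × ℝ^d) and reg(Pᵢ) = ι({eᵢ} × ℝ^d) for all i.

The names Pᵢ thus provide a coordinate system in which A has the shape K.

**Theorem 1.** *A non-empty set K ⊆ [0,1]^n is definable iff it is the convex hull of a hyperarithmetical sequence of points. In that case it is definable by a role-free TBox with two non-interference assertions.*

For example, a segment [0, α] ⊆ [0,1] is definable iff α is hyperarithmetical. The open disc inscribed in the unit square is the convex hull of its rational points, so it is definable. Its closure has uncountably many extreme points, so it is not.

## 5 Complexity of Reasoning with Domains

### 5.1 Concept Subsumption in EL^⋈_reg

**Theorem 2.** *Concept subsumption under the domain semantics is Π¹₁-complete. It is Π¹₁-hard already for role-free TBoxes with one non-interference assertion.*

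Hardness follows from Lemmas 3–5, by asking whether the cone H must be a subspace. Membership follows from Lemma 2.

Consequently, no sound calculus with recursively enumerable derivations is complete for the domain semantics. Subsumption also admits no computable reduction to first-order entailment.

### 5.2 Concept Subsumption with Restricted Regions

Regions that are learned from data have finite descriptions. Restricting to such regions lowers the degree of unsolvability, but still leaves no complete calculus.

**Theorem 3.** *Let 𝓡 be a class of regions that contains all linear subspaces. Subsumption over the domain models in which all names denote members of 𝓡 is undecidable, already for role-free TBoxes with one non-interference assertion. If 𝓡 is the class of polyhedra or the class of semialgebraic sets, the problem is co-recursively enumerable and not recursively enumerable.*

### 5.3 Concept Subsumption without In-between Concepts

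The preceding results use inclusions such as ⊤ ⊑ D ⋈ X, together with the fact that ⊤ is all of ℝ^m. Undecidability itself depends on neither.

A *two-domain Horn TBox* contains only natural names. Its inclusions have the form B₁ ⊑ B or B₁ ⊓ B₂ ⊑ B. Its assertions have the form S ⋖ (A₀, A₁), for names S and one fixed pair (A₀, A₁). In the *bounded variant* of the semantics for such TBoxes, V₁ and V₂ in (2) are replaced by compact convex sets, and all regions are closed subsets of their product.

**Theorem 4.** *Subsumption between concept names relative to two-domain Horn TBoxes is undecidable, both under the domain semantics and under its bounded variant.*

The proof uses the pattern (1) to compute midpoints. Midpoints, convex hulls and intersections yield rational polytopes, and these suffice to simulate a probabilistic automaton.

## 6 Related Work

The closest work is that of Ibáñez-García et al. (2020), who proved PSPACE-hardness for the geometric semantics and conjectured a matching upper bound. Our results concern the intended reading of their assertions and do not settle that conjecture. Their approach builds on Schockaert and Prade (2013), who studied propositional interpolation in conceptual spaces, and on the view of domains as subspaces due to Jameel and Schockaert (2016). Schockaert, Ibáñez-García and Gutiérrez-Basulto later considered abstract betweenness relations (2021a) and domains given by a partition of a finite feature set (2021b). We are not aware of earlier work on subsumption under Definition 1.

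In qualitative spatial reasoning, Schockaert and Li (2013; 2018) combined betweenness with RCC relations, and Davis, Gotts and Cohn (1999) studied constraints on convex regions in the plane. Tressl (2017) studied the undecidability of full first-order theories of lattices of convex sets. In contrast, we have only inclusions, and the dimension is not fixed. Wehrung and Semenova (2004) showed that every lattice embeds into the lattice of convex subsets of some vector space, possibly of infinite dimension. In that sense convexity alone imposes no laws beyond those of lattices, which makes the effect of one assertion in Lemma 1 notable.

Several of our tools are borrowed. Lemma 3 uses the frames and von Staudt constructions of coordinatization theory (von Neumann 1960). Undecidability for subspace lattices goes back to Lipshitz (1974), and Theorem 3 relies on Herrmann, Tsukamoto and Ziegler (2016). Placing configurations on a parabola to protect them from convex combination appears in Monniaux (2019). Recurrence as a source of Σ¹₁-hardness is due to Harel, Pnueli and Stavi (1983), and guessed countdowns are standard in the study of countable nondeterminism (Apt and Plotkin 1986). Theorem 1 can be seen as a geometric counterpart of the result of Jeż and Okhotin (2012) that unique solutions of equations over sets of integers are exactly the hyperarithmetical sets.

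## 7 Conclusions and Future Work

We have studied concept interpolation when non-interference means dependence on orthogonal subspaces. We determined which bounded regions an ontology can define and showed that subsumption is Π¹₁-complete. This gives a reason for working with an abstraction such as selection maps: every effective account of disjoint domains that is sound must miss some of their consequences.

Two questions remain. For bounded domains we have shown undecidability, but we have not determined its exact degree. Moreover, conceptual spaces often combine domains by the city-block metric, which changes betweenness across domains. Our proofs use Euclidean betweenness and do not cover that setting.

# Appendix

## Proofs for Section 3

**Proof of Proposition 1.** Put κ_(A,A)(p) = (p, p). For distinct names A and B, use the splitting associated with this pair. Write p ∈ reg(A ⋈ B) as λa + (1 − λ)b with a ∈ reg(A) and b ∈ reg(B), making one choice per unordered pair of names. Replace the V₁-components of a and b by that of p. The resulting points p₁ ∈ reg(A) and p₂ ∈ reg(B) still have p between them. If (2) holds and p ∈ reg(N), then both lie in reg(N). ∎

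**Proof of Lemma 1.** We identify names with their regions. Thus X = X° × V₂, Y = V₁ × Y° and O = X° × Y°.

Suppose graph(G) holds, as it does for G = D. Since O ⊆ G, the projection of G to V₁ is a convex set containing X°. Projecting ⊤ ⊑ G ⋈ X then shows that this projection is all of V₁.

*The sets X° and Y° are affine subspaces.* Move the origin to an arbitrary point of O, and let x ∈ X°. Choose y with (−x, y) ∈ D. Since (x, 0) ∈ O ⊆ D, the midpoint (0, y/2) lies in D ∩ X = O. Hence y/2 ∈ Y°. Since (0, 0) ∈ D, the point (−x/2, y/2) lies in D ∩ Y = O. Hence −x/2 ∈ X°.

So every segment in X° can be prolonged by half its length at either end. By iteration, X° contains the line through any two of its points. The argument for Y° is symmetric.

*Graphs.* Keep the origin in O, and let π be the quotient map onto V₁/X° × V₂/Y°. The convex set π(G) projects onto the first factor. It meets the second axis only in 0, because G ∩ X = O.

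Suppose (u, v) and (u, v′) lie in π(G). Choose (−u, v″) ∈ π(G). Taking midpoints gives v + v″ = 0 = v′ + v″, so v = v′. Thus π(G) is the graph of a function. As this graph is convex and contains 0, the function is linear.

If π(z) ∈ π(G), choose g ∈ G with π(g) = 2π(z). Then 2z − g ∈ O ⊆ G, so z ∈ G by convexity. Hence G = π⁻¹(π(G)).

Finally, by symmetry π(D) is the graph of a linear bijection. We use it to identify the two quotients with a single space U. ∎

**Proof of Lemma 2.** We use the following theorem of Hoffman (1969). If a polytope P is the union of finitely many closed convex sets Cᵢ, then there are polytopes Pᵢ ⊆ Cᵢ, possibly empty, whose union is P.

This implies that a polytope P covered by finitely many arbitrary convex sets Cᵢ is a finite union of relative interiors of polytopes, each contained in one Cᵢ. To see this, apply the theorem to the closures of the sets Cᵢ ∩ P. If dim Pᵢ = dim P, the relative interior of Pᵢ lies in Cᵢ, since a convex set and its closure have the same relative interior. The rest of P is covered by finitely many polytopes of smaller dimension inside P, to which we apply induction.

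(a) Expand the ordered field ℝ by the regions and relations of the model, and take a countable elementary substructure with universe 𝔽. Regions of complex concepts are first-order definable by Carathéodory's theorem, and Definition 1 is a first-order condition. We therefore obtain a model over 𝔽 that violates the query.

If P ∩ 𝔽^m is covered as in (†), then by elementarity P is covered in the original model. The preceding paragraph supplies finitely many cells. By elementarity again, their vertices can be chosen in 𝔽^m.

(b) Interpret each natural name by the real convex hull of its region. We use two facts about linear inequalities over ordered fields:

- an intersection of 𝔽-polytopes is an 𝔽-polytope;
- a point of 𝔽^m in the real convex hull of points of 𝔽^m is a convex combination of them over 𝔽.

Induction on N then gives reg(N) = conv(reg_𝔽(N)) and reg(N) ∩ 𝔽^m = reg_𝔽(N) for N ∈ 𝒩. If a set is invariant under a subspace of 𝔽^m, its convex hull is invariant under the real span of that subspace. The non-interference assertions are thus preserved.

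For p ∈ ℝ^m, let tp(p) = {N ∈ 𝒩 : p ∈ reg(N)}. We claim that some f(p) ∈ 𝔽^m has the same type. Choose an 𝔽-polytope P containing p and contained in reg(N) for all N ∈ tp(p). If the claim fails, the regions of the concepts outside tp(p) cover P ∩ 𝔽^m. By (†), p lies in an 𝔽-cell whose points from 𝔽^m all belong to reg(N) for one N ∉ tp(p). An 𝔽-cell is the convex hull of its points from 𝔽^m. So p ∈ reg(N), a contradiction.

Choose f to be the identity on 𝔽^m. Interpret the remaining concept names and the roles by their preimages under f and f × f. By induction, reg(C) = f⁻¹(reg_𝔽(C)) for every subconcept C of 𝒯 and the query. Since f is onto, the same inclusions between these concepts hold in both structures.

(c) The model conditions quantify only over the enumerated field. In (†), the statement that given cells cover P is a first-order statement about their vertices in the real field. By Tarski's quantifier elimination, it is effectively equivalent to a quantifier-free one. ∎

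## Proofs for Section 4

**Proof of Lemma 3.** Put all formulas in prenex form. Let w ≥ 2 bound all arities, numbers of variables and matrix dimensions.

*Coordinates.* Introduce names E₁, …, E_{2w} and F₂, …, F_{2w}, each with the axioms sub(·). For 2 ≤ i ≤ 2w, add

> Eᵢ ⊓ (E₁ ⋈ … ⋈ E_{i−1}) ≡ O,
> Fᵢ ⊓ E₁ ≡ Fᵢ ⊓ Eᵢ ≡ O,
> Fᵢ ⋈ E₁ ≡ Fᵢ ⋈ Eᵢ ≡ E₁ ⋈ Eᵢ.

Identify these names with the subspaces they represent. The sum of the Eᵢ is direct, and Fᵢ = {v − θᵢv : v ∈ E₁} for an isomorphism θᵢ : E₁ → Eᵢ. With V = E₁, these isomorphisms identify the sum with V^{2w} = ℝ^{2w} ⊗ V. Then Eᵢ = ℝeᵢ ⊗ V and Fᵢ = ℝ(e₁ − eᵢ) ⊗ V.

*Rational subspaces.* We show that the lines Lᵢ = ℝeᵢ and ℝ(e₁ − eᵢ) generate all rational subspaces of ℝ^{2w} under sum and intersection. Write L_ij(r) = ℝ(eᵢ − re_j). For distinct i, j, k we have

> L_ik(rs) = (L_ij(r) + L_jk(s)) ∩ (Lᵢ + L_k),
>
> L_kj(s − r) = ( [(L_ij(r) + L_k) ∩ (L_ik(1) + L_j)] + L_ij(s) ) ∩ (L_j + L_k).

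Also L_ji(1/r) = L_ij(r) for r ≠ 0. The first identity generates all L_ij(1). It then shows that the set of r for which L_ij(r) is generated does not depend on i and j. By the three identities, this set is a field, so it contains ℚ.

A rational hyperplane Σ a_j x_j = 0 with aᵢ ≠ 0 is the sum of the lines L_ji(a_j/aᵢ) for j ≠ i. Every proper rational subspace is an intersection of such hyperplanes. Since W ↦ W ⊗ V preserves sums and intersections, we can compute for each rational subspace W a concept ⟨W⟩ that represents W ⊗ V.

*Linear maps.* For a rational l × k matrix M with k, l ≤ w, let Γ_M = {(x, −Mx) : x ∈ ℝ^k} ⊆ ℝ^w × ℝ^w, padding with zeros. Define

> right_M(C) = (C ⋈ ⟨Γ_M⟩) ⊓ ⟨{0} × ℝ^w⟩,
> left_M(C) = (C ⋈ ⟨Γ_M⟩) ⊓ ⟨ℝ^w × {0}⟩.

Let I be the w × w identity matrix. If C represents a cone Z ⊆ V^k, then left_I(right_M(C)) represents MZ. If C represents a cone Z ⊆ V^l, then left_M(right_I(C)) represents the preimage M⁻¹Z.

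*Cones.* For each k-ary predicate S, and for H with k = 1, introduce a name with the axioms

> O ⊑ S,  S ⊑ ⟨ℝ^k × {0}⟩,  left_I(right_{8I}(S)) ⊑ S.

These hold whenever S represents a cone in V^k. Conversely, assume that they hold, and write π(reg(S)) = Z × {0}. Let z ∈ Z and compute in V^w × V^w. The midpoint of (z, 0) and (−z, 8z) is (0, 4z), and the midpoint of (0, 4z) and (4z, −4z) is (2z, 0).

The regions of the concepts ⟨W⟩ are unions of entire fibres of π. Hence the entire fibre over 2z lies in reg(S). The convex set Z contains 0 and is closed under doubling, so it is a cone. As Z = 2Z, the name S represents Z.

*Formulas.* Atoms are linear preimages of the cones represented by S, O and H. Conjunction is intersection, and existential quantification is the image under a coordinate projection. This defines [φ]. For each rule, add S ⊑ [φ] or H ⊑ [φ], as appropriate. This proves (a).

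For (b), take V = ℝ and U = ℝ^{2w}, and work in U × U. Give each name the region described above, and put Y′ = Y. Interpret the auxiliary name in each sub(·) by the graph of a linear map with the required kernel. All regions are cones, so they are non-empty, and all axioms hold. ∎

**Proof of Lemma 4.** If 0 were in the relative interior of H, then H would equal its span. So H has a supporting hyperplane at 0 within its span. This gives a functional that is non-negative and not identically zero on H, which we extend to V.

Every element of β(S) lifts to S, and every non-negative real lifts to H. All atoms, and hence all formulas, are preserved by β. The images therefore satisfy the rules. ∎

**Proof of Lemma 5.** For c ∈ ℤ^k, let c² denote the coordinatewise square.

(b) Let δ leave q. Let S_δ be generated by the tuples (1, c, c², t, a) for which some productive run from the configuration (q, c) starts with δ, has value a, and makes exactly t steps before its first output. Let S_q be the sum of the cones S_δ with δ leaving q. Define Par and Out as in the statement.

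Each rule holds on the generators. For (R2), this is seen by removing the first step of the run. As formulas define cones, the rules hold everywhere.

(a) Iterating (R0) shows that every (h, x, y) ∈ Par satisfies

> y − 2cx + c²h ≥ |x − ch| for all c ∈ ℤ. (3)

Call (q, c, t, a) a *node* if c ∈ ℤ^k and (1, c, c², t, a) ∈ S_q. By (R1) and (R2), every node has c ≥ 0, t ≥ 0 and a ∈ [0,1]^n.

*Successors.* Decompose the tuple of a node by (R1) into tuples (h_δ, x_δ, y_δ, t_δ, a_δ). The h_δ are non-negative and sum to 1. For counter i, apply (3) with the integer cᵢ to each summand. The left-hand sides add up to cᵢ² − 2cᵢ² + cᵢ² = 0, so each of them vanishes. It follows that x_δ = h_δ c and y_δ = h_δ c².

If h_δ = 0, then a_δ = 0 and t_δ ≥ 0. For h_δ > 0, put τ_δ = t_δ/h_δ and α_δ = a_δ/h_δ. Summing over these transitions, we have

> Σ h_δ τ_δ ≤ t,  Σ h_δ α_δ = a. (4)

For each such δ, the formula step_δ provides a successor node. It is (q′, c, t′, 2α_δ − d) for some t′ if δ outputs d. Otherwise it is (q′, c′, τ_δ − 1, α_δ), where c′ is the updated counter vector. The transition is enabled: a zero check forces cᵢ = 0, and a decrement is legal because nodes have c′ ≥ 0.

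*A random run.* Fix these choices at every node, and follow δ with probability h_δ. Let T be the number of steps before the first output. We claim that E[min(T, j)] ≤ t at every node, by induction on j. For j = 0, this says t ≥ 0. For j + 1, the expectation is at most Σ h_δ(1 + (τ_δ − 1)), summed over the transitions without output. This is at most t by (4), since all τ_δ ≥ 0.

Hence T is almost surely finite from every node, and the random run is almost surely productive.

Suppose the outputs so far are d₁, …, d_r and the current node has last component a′. Consider the vector

> Σ_{i ≤ r} 2^{−i}dᵢ + 2^{−r}a′.

By (4), its expectation does not change from one step to the next. It is bounded and converges almost surely to the value of the run. So the last component of the starting node is the expected value of the run. If (1, a) ∈ Out, then (R3) provides a starting node (q₀, 0, t, a). Thus a is the mean of a bounded random vector that almost surely lies in Val(𝓜).

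It remains to recall that a bounded random vector lying almost surely in a convex set C ⊆ ℝ^n has its mean in C, even if C is not closed. If the mean were outside C, some hyperplane through it would have C on one side. The vector would then lie almost surely in that hyperplane, and induction on the dimension gives a contradiction. ∎

## Proof of Theorem 1

**Sufficiency.** Let K = conv{p_j : j ≥ 0} for a hyperarithmetical sequence (p_j). The set

> Z = {(2^{−j}, 4^{−j}, p_j) : j ≥ 0} ⊆ [0,1]^{n+2}

is Σ¹₁, so Z = Val(𝓜) for some machine 𝓜. Let Σ consist of Σ_𝓜 and the rules

> h ≥ 0 ⇒ ∃a. (h, h, h, a) ∈ Out,
> (h, r, s, a) ∈ Out ⇒ ∃a′. (h, r/2, s/4, a′) ∈ Out. (5)

The solution from Lemma 5(b) satisfies (5).

*A unit vector.* Extend 𝒯_Σ with

> X′ ⋖ (Y, Y′),  diag(D′, X′),  X′ ⊓ Y′ ⊑ D,  X′ ⊓ Y ⊑ [h ≥ 0].

The two non-interference assertions share their splitting. The inclusion X′ ⊓ Y′ ⊑ D says that π₁(x) = π₂(y) for all x ∈ X′° and y ∈ Y′°. So π₁ has a constant value u on X′°.

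By Lemma 1 applied to X′ and D′, the set X′° is an affine subspace. Its codimension in V₁ equals that of Y° in V₂, which is dim U. It is therefore the whole fibre of π₁ over u, and reg(X′) = π⁻¹({u} × U). The last inclusion gives u = (b, 0, …, 0) with b ∈ H.

*Slices.* If C represents a cone Q, then C↑ = ((C ⋈ X) ⊓ D) ⋈ Y denotes π⁻¹(U × Q). Hence

> J = (D ⊓ E₁↑) ⋈ (X ⊓ (E₂ ⋈ … ⋈ E_{2w})↑)

denotes the preimage of {((z₁, 0, …, 0), z) : z ∈ V^{2w}}. For a formula φ whose first variable is h, put [φ]_b = X′ ⊓ J ⊓ [φ]↑. Its region is

> π⁻¹({u} × {z : z satisfies φ and z₁ = b}).

We complete the TBox as follows. The variables are (h, x) in (6) and (7), and (h, a) in (8).

> [0 ≤ x ≤ h]_b ⊑ [x = 0]_b ⋈ [x = h]_b (6)
>
> [x ≥ 0]_b ⊑ [∃y. (h, x, y) ∈ Par]_b (7)
>
> A ≡ [∃r, s. (h, r, s, a) ∈ Out]_b,  Pᵢ ≡ [a = heᵢ]_b (8)

*Condition 1.* Take the model given by Lemmas 3(b) and 5(b). Put X′ = {e₁} × U, Y′ = U × {e₁} and D′ = D + (e₁, 0), so that b = 1. Inclusion (7) holds because every real number lies between two integers. The other new axioms are immediate, and P₁ ⊑ P₀ fails.

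*Condition 2.* Consider any domain model violating P₁ ⊑ P₀. Then b ≠ 0. Inclusion (6) says that

> H ∩ (b − H) ⊆ {λb : 0 ≤ λ ≤ 1}. (9)

If H were a subspace, the left-hand side would contain 2b. So H is not a subspace, and Lemma 4 provides β.

Choose x ∈ H with β(x) = 1. By (7), there is y with (b, x, y) ∈ Par. Applying (3) to its image gives β(y) − 2c + c²β(b) ≥ 0 for all integers c. Hence β(b) > 0, and we rescale β so that β(b) = 1.

Let (b, r, s, a) ∈ Out. By (R1)–(R3), each of r, s, a₁, …, a_n lies in H ∩ (b − H). By (9), each therefore equals b times its image under β. By Lemma 5(a), β(r, s, a) ∈ conv(Z). Thus a = p ⊗ b for some p ∈ K.

Conversely, (5) yields for every j a tuple (b, 2^{−j}b, 4^{−j}b, a) ∈ Out. The affine function s − 2·2^{−j}r + 4^{−j} vanishes at the corresponding point (2^{−j}, 4^{−j}, β(a)) of conv(Z). At the i-th point of Z it has the value (2^{−i} − 2^{−j})². So only the j-th point occurs in the convex combination, and a = p_j ⊗ b. By convexity, p ⊗ b occurs for every p ∈ K.

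Let γ(p) = (u, (b, p ⊗ b, 0, …, 0)). This is an injective affine map ℝ^n → U × U. We have shown that reg(A) = π⁻¹(γ(K)), and clearly reg(Pᵢ) = π⁻¹(γ(eᵢ)). An affine section of π, together with a basis for the direction of its fibres, gives the required map ι.

**Necessity.** Suppose 𝒯 defines K. By Lemma 2, the codes that violate P₁ ⊑ P₀ form a non-empty arithmetical class. Take any such code, extend it to a domain model, and let oᵢ be the first enumerated point of reg_𝔽(Pᵢ). Definition 2 gives

> K = {p ∈ ℝ^n : o₀ + Σᵢ pᵢ(oᵢ − o₀) ∈ conv(reg_𝔽(A))}.

Using the first j points of reg_𝔽(A) in place of the whole set, we write K as an increasing union of polytopes K_j. By quantifier elimination, first-order statements about K_j are arithmetical in the code, uniformly in j. Every such code describes the same K. Quantifying existentially over codes, we see that both K and its complement are Σ¹₁.

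Let Ext be the set of points that are extreme in K ∩ L for some rational affine subspace L. Each such point is a vertex of some K_j ∩ L, so Ext is countable. A point of K ∩ L is extreme iff there is no j for which it is the midpoint of two distinct points of K_j ∩ L. So Ext is Σ¹₁ as well.

We claim that K = conv(Ext). Every p ∈ K lies in the relative interior of a face Φ of K (Rockafellar 1970, Theorem 18.2). Choose dim Φ coordinates that parametrize the affine hull of Φ. Suppose e ∈ Φ has rational values in these coordinates, and let L be the affine subspace that fixes those values. Then {e} = Φ ∩ L is a face of K ∩ L, so e ∈ Ext. Such points are dense in Φ. Their convex hull therefore contains the relative interior of Φ, and in particular p.

By the effective perfect set theorem, every countable Σ¹₁ subset of ℝ^n is contained in the range of a hyperarithmetical sequence (Moschovakis 2009, Section 4F). Take such a sequence for Ext, and replace each term outside K by the first term inside K. Since K and its complement are Σ¹₁, the new sequence is hyperarithmetical. Its convex hull is K. ∎

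## Proof of Theorem 2

By Lemma 2, non-subsumption is equivalent to the existence of a code that violates the query. This is a Σ¹₁ condition.

For hardness, let Σ consist of Σ_𝓜 and the rule h ≥ 0 ⇒ ∃a. (h, a) ∈ Out. We show that

> 𝒯_Σ ⊨ [−h ≥ 0] ⊑ [h ≥ 0]  iff  Val(𝓜) = ∅.

If Val(𝓜) ≠ ∅, the real solution from Lemma 5(b) satisfies the additional rule. Lemma 3(b) turns it into a domain model with H = [0, ∞), which violates the query.

Conversely, a domain model that violates the query yields a solution over some (V, H) with −H ⊄ H. By Lemma 4, Σ has a real solution. In it, (1, a) ∈ Out for some a, so Val(𝓜) ≠ ∅ by Lemma 5(a).

Emptiness of Val(𝓜) is Π¹₁-hard, and 𝒯_Σ has no roles and one non-interference assertion. ∎

## Proof of Theorem 3

Herrmann, Tsukamoto and Ziegler (2016) proved the following problem undecidable. Given finitely many lattice equations in variables S₁, …, S_k, is there a solution by subspaces of some finite-dimensional real vector space in which the Sᵢ are not all equal?

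Extend 𝒯₀ with sub(Sᵢ) for all i and with the equations, writing ⊓ for meet and ⋈ for join. Consider the query

> S₁ ⋈ … ⋈ S_k ⊑ S₁ ⊓ … ⊓ S_k.

By Lemma 1, every domain model that violates the query gives such a solution in U. Conversely, such a solution in ℝ^d gives a violating domain model in ℝ^d × ℝ^d in which every name denotes a linear subspace. This proves undecidability for every class 𝓡 as in the statement.

For polyhedra or semialgebraic sets, enumerate the dimension m together with a defining formula for each name, leaving the coefficients undetermined. The existence of coefficients that give a countermodel is a first-order sentence about the real field, and is decidable by Tarski's theorem. So non-subsumption is recursively enumerable. As the problem is undecidable, subsumption is not recursively enumerable. ∎

## Proof of Theorem 4

A probabilistic automaton consists of rational column-stochastic n × n matrices M₁, …, M_k, a rational initial distribution v in the standard simplex Δ ⊆ ℝ^n, and a linear form f that sums the accepting coordinates. A word ω is accepted with probability f(M_ω v). No algorithm distinguishes the automata that accept some word with probability above 3/4 from those that accept every word with probability at most 1/4 (Condon and Lipton 1989; Madani, Hanks and Condon 2003).

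*Polytopes.* In ℝ^n × ℝ^n, consider

> Start = {(v, 0)},  Acc = {(x, 0) : x ∈ Δ, f(x) ≥ 1/2},
> Δ₁ = Δ × {0},  Δ₂ = {0} × Δ,
> Γ₀ = {(2x, −x) : x ∈ Δ},  Γ_j = {(−x, 2M_j x) : x ∈ Δ} for 1 ≤ j ≤ k.

We may assume that there is an accepting state, so that Acc is non-empty. For x, x′ ∈ Δ, the equation λx = (1 − λ)x′ forces λ = 1/2 and x = x′. Hence every non-empty convex Q ⊆ Δ satisfies

> conv((Q × {0}) ∪ Γ_j) ∩ Δ₂ = {0} × M_j Q,
> conv(({0} × Q) ∪ Γ₀) ∩ Δ₁ = Q × {0}. (10)

*Constructing the polytopes.* Choose a rational simplex Θ with vertices u₀, …, u_{2n} that contains all these polytopes in its interior. Each of them can be constructed effectively from the vertices by three operations: the midpoint of two points, the convex hull of two polytopes, and the non-empty intersection of two polytopes.

Indeed, midpoints yield all points of Θ with dyadic barycentric coordinates. Let q be a rational interior point. For i = 0, 1, there is λ ≥ 1 close to 1 such that uᵢ + λ(q − uᵢ) is a dyadic point of Θ: take a dyadic multiple of the common denominator of the barycentric coordinates of q. So q is the intersection of two constructible segments, which lie on different lines. Convex hulls then yield all rational polytopes in the interior of Θ.

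*The TBox.* For each polytope R in the construction, introduce a name R̂ with the assertion R̂ ⋖ (A₀, A₁).

- If R is the convex hull of P and Q, add P̂ ⊑ R̂ and Q̂ ⊑ R̂.
- If R is their intersection, add P̂ ⊓ Q̂ ⊑ R̂.
- If R is their midpoint, add the following inclusions with fresh names B and B′:

> P̂ ⊓ A₀ ⊑ B, Q̂ ⊓ A₁ ⊑ B, P̂ ⊓ A₁ ⊑ B′, Q̂ ⊓ A₀ ⊑ B′, B ⊓ B′ ⊑ R̂.

Introduce further names S, S′, Z₀, …, Z_k, each with the assertion ⋖ (A₀, A₁). Omitting hats, add for 1 ≤ j ≤ k

> S ⊑ Z_j, Γ_j ⊑ Z_j, Z_j ⊓ Δ₂ ⊑ S′,
> S′ ⊑ Z₀, Γ₀ ⊑ Z₀, Z₀ ⊓ Δ₁ ⊑ S,
> Start ⊑ S, S ⊓ Acc ⊑ A₀.

The query is A₁ ⊑ A₀.

*Suppose some word is accepted with probability above 3/4.* Take any domain model. For each vertex uᵢ, choose a point in the set ûᵢ° given by (2), and extend this choice to an affine map ι : Θ → V₁. Induction along the construction gives ι(R) ⊆ R̂° for every R. In the midpoint case, this is the parallelogram argument from the introduction, using one point of A₀° and one of A₁°.

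By (10) and induction on ω, we have ι(M_ω v, 0) ∈ S° for every word ω. So S° and Acc° have a common point z. Then {z} × V₂ ⊆ reg(A₀), which forces A₀° = V₂. The query follows.

*Suppose every word is accepted with probability at most 1/4.* Let Q be the closed convex hull of the vectors M_ω v. Then M_j Q ⊆ Q and f ≤ 1/4 on Q. Put V₁ = ℝ^{2n}, V₂ = ℝ and Aᵢ° = {i}, and let

> R̂° = R, S° = Q × {0}, S′° = {0} × Q,
> Z₀° = conv(S′° ∪ Γ₀), Z_j° = conv(S° ∪ Γ_j).

For the midpoint of points p and q, interpret B as the segment from (p, 0) to (q, 1), and B′ as the segment from (p, 1) to (q, 0). By (10), and since S° is disjoint from Acc, this is a domain model. It violates the query.

Both arguments apply to the bounded variant. The first uses only the convexity of V₁ and V₂. In the second, take V₁ = Θ and V₂ = [0,1], so that all regions are compact. ∎
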